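# The worth of a control variate in stochastic gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Langevin Dynamics with control variates at the posterior mode (SGLDFP) has a cost that does not grow with the number of observations. After $T$ single-observation gradients, its Wasserstein error on the scale of the posterior is about $\sqrt{d/T}$ in dimension $d$. We determine what can be gained by storing $S$ further bits about the data. For smooth strongly log-concave posteriors and $S\le\sqrt d$, the answer is a product law. While $(S+1)T$ is below a small multiple of $d$, no sampler has an error of smaller order than $\sqrt{d/T}$, even for Gaussian posteriors. Once $(S+1)T$ exceeds $d$ by a polylogarithmic factor, an explicit sampler has polynomially small error. The law stops at $S=\sqrt d$, and we obtain the whole curve for all summaries of polynomial size and Taylor control variates of every order.

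## 1 Introduction

Subsampling methods for Bayesian computation work in two stages. A few statistics of the full dataset are computed once. Each posterior sample is then produced from these statistics and a small number of observations.

Brosse, Durmus and Moulines [1] showed how much the first stage matters. With $N$ observations and step size $\eta/N$, Stochastic Gradient Langevin Dynamics [2] stays far from the posterior. Its variant SGLDFP [3, 4], which stores the mode, is within $O(\sqrt{d\eta/N})$ of it in Wasserstein distance. This bound falls below the width $N^{-1/2}$ of the posterior only at a cost of about $d$ gradients per sample.

Later work improved the dependence on the smoothness constants [5] and on the step size [6]. Chen, Chewi, Daskalakis and Rakhlin [7] reach high accuracy on well-conditioned targets with $\tilde O(\sqrt d+\sigma^2)$ stochastic gradients of noise level $\sigma$. For the gradients of SGLDFP, $\sigma^2$ can be of order $d$, so these costs remain linear in $d$. With exact gradients, $d^{o(1)}$ queries suffice at constant accuracy [8].

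The lower bounds of [7, 9, 10] concern noisy oracles without preprocessing. Closest to our question, Johndrow, Pillai and Smith [11] bound the efficiency of subsampling Markov chains with a fixed number of control variates, under a fluctuation condition on those statistics. Campbell [12] bounds the size of Bayesian coresets. These results do not describe how the cost falls as more information is stored.

This paper answers that question with matching bounds. Its main result is that **the number of stored bits times the number of gradients per sample must be about $d$, and that this suffices**, up to $\sqrt d$ bits. Below this curve the rate of [1] is optimal among all algorithms, up to a logarithm. Above it, the error drops to any inverse power of $d$ within a polylogarithmic factor in cost. The summaries that achieve this are far too short to hold a single point of $\mathbb R^d$.

Section 2 defines the model. Section 3.1 gives the lower bounds, and Section 3.2 gives the sampler and the resulting trade-off. The proofs are in the appendices.

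## 2 Preliminaries

The posterior is $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U=\sum_{i=0}^NU_i$. Here $U_0$ comes from the prior and $U_i$ from observation $i$. Fix an integer $s\ge2$ and a constant $\tilde L\ge3$.

**H1.** Each $U_i$ is $C^s$, and $\sup_\theta\|\nabla^jU_i(\theta)\|\le\tilde L$ for $2\le j\le s$, in the norm of multilinear forms.

**H2.** $U$ is $N$-strongly convex. Its minimizer is denoted $\theta^\star$.

**H3.** Each $U_i$ is convex.

For $s=4$ these are the assumptions of [1], after a constant rescaling of $\theta$. A *model* is a family $(U_i)$ satisfying them. Constants $c,C>0$ depend only on $s$ and $\tilde L$ unless stated otherwise.

A *scheme* has two parts, which share a random *tape* independent of the model, as is usual for randomized sketches.

- The *preprocessor* sees the whole model and writes a *summary* of $S$ bits.
- The *sampler* receives the summary, $\theta^\star$, and $\nabla^jU(\theta^\star)$ for $1\le j\le s-1$. It uses private randomness, makes adaptive queries and returns a point $\theta$. A query $(i,\vartheta)$ returns $\nabla^jU_i(\vartheta)$ for $1\le j\le s-1$.

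Thus for $s=2$ the sampler knows the mode and queries gradients, as SGLDFP does. Larger $s$ allows Taylor control variates [13]. Only queries are counted, and real arithmetic is exact. Define

$$\mathcal E_s(S,T)=\inf_{\text{schemes}}\ \sup_{\text{models}}\ \sqrt N\ \mathbb E\,W_2\big(\mathrm{Law}(\theta\mid\text{tape}),\pi\big),$$

where the expected number of queries must be at most $T$ on every model. We condition on the tape because one summary has to serve for many independent draws. In particular, storing a posterior sample does not solve the problem.

The bounds of [1], with $\eta$ of order $(\log T)/T$, give SGLDFP an error $O(\sqrt{d\log T/T})$ on this scale. Our results are expressed through

$$\lambda=\min(1,d/N)^{(s-2)/2},\qquad D=\lambda\sqrt d .$$

Note that $D=\sqrt d$ when $s=2$.

We use the following standard facts [14]. If $\nu\propto e^{-F}$ with $\nabla^2F\succeq\alpha I$, then for all $\mu$ and $f$,

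$$\frac\alpha2W_2^2(\mu,\nu)\le \mathrm{KL}(\mu|\nu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu,\qquad \mathrm{Var}_\nu f\le\frac1\alpha\int|\nabla f|^2d\nu. \tag{1}$$

The second moment of $\nu$ about its mode is at most $d/\alpha$.

## 3 Results

### 3.1 Lower bounds in Wasserstein distance

Both theorems of this section hold even if a query reveals the entire function $U_i$.

**Theorem 1.** *For all $S\ge0$ and $1\le T\le cN$,*

$$\mathcal E_s(S,T)\ge \frac{cD}{\sqrt T}-C\sqrt{S+1}.$$

*For $s=2$, this holds already for models in which every $U_i$ is quadratic.*

*Proof.* See Appendix A.2.

Quadratic models have no higher derivatives, so they satisfy all the assumptions of [1]. The rate of SGLDFP is therefore optimal there, up to $\sqrt{\log T}$, whenever $(S+1)T\le cd$ and $N\ge d$. The proof combines an Assouad-type construction with a union bound over summaries, the usual way of treating advice in complexity theory.

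Theorem 1 says nothing once $S$ exceeds $D^2$. A second obstruction takes over before that point.

**Theorem 2.** *For every $a>0$ there is $c_a>0$ such that, if $S\le d^a$ and $1\le T\le c_a\min(D,N)$, then $\mathcal E_s(S,T)\ge c_aD/\sqrt T$.*

*Proof.* See Appendix A.3.

Here the observations carry independent spin-glass Hamiltonians. A posterior sample lowers all of their energies. A nearly Gaussian output cannot lower the energy of one that has not been read.

### 3.2 A sampler that attains the bounds

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$.*

*i) For every $S\ge0$, we have $\mathcal E_s(S,T)\le\varepsilon$ as soon as*

$$T\ge C\Big(D+\frac{D^2}{S+1}\Big)\log^{s+9}(2d/\varepsilon).$$

*ii) For every $T>0$, we have $\mathcal E_s(0,T)\le\varepsilon+CDT^{-1/2}\log^{s/2}(2d/\varepsilon)$.*

*Neither part uses H3.*

*Proof.* See Appendices B.3 and B.4.

Part ii) is a routine variant of SGLDFP. For part i), the preprocessor runs a pilot Langevin Monte Carlo (LMC) chain from the tape and stores a few scalar full-data averages along the way. These scalars are used twice. First, they let the sampler replay the pilot cheaply, so the pilot need not be stored. Second, they give control variates for a new, independent chain.

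The second use is possible although the two chains are far apart. By concentration of measure, the *inner products* between the gradients of different observations are nearly the same along both chains. A linear map fitted on a few observations therefore aligns one family of gradients with the other.

Several ingredients are borrowed. Counting gradient noise as part of the injected noise goes back to [15]. Poisson minibatches as auxiliary variables come from [16], and related Poisson products are used in [7]. The alignment is a ridge regression on sampled landmarks, analyzed as in Nyström approximation [17]. The dyadic decomposition of the drift is a form of nested variance reduction [18].

**Corollary 4.** *Let $N\ge d$, $S\le d^a$ and $T^\star=D+D^2/(S+1)$. If $1\le T\le c_aT^\star$, then $\mathcal E_s(S,T)$ equals $D/\sqrt T$ up to factors polylogarithmic in $d$. If $T\ge CT^\star\log^{s+9}(2d/\varepsilon)$, then $\mathcal E_s(S,T)\le\varepsilon$.*

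*Proof.* In the first case, either $T\le2c_aD$ or $(S+1)T\le2c_aD^2$. Since $D^2\le d\le N$, Theorem 2 or Theorem 1 gives the lower bound after decreasing $c_a$. Theorem 3-ii) with $\varepsilon=1/(4d)$ matches it. The second case is Theorem 3-i). ∎

For $N\ge d$, the threshold has the following orders.

| Known at the mode | $S=0$ | $1\le S\le D$ | $D\le S\le d^a$ |
|---|---|---|---|
| its location ($s=2$) | $d$ | $d/S$ | $\sqrt d$ |
| also the Hessian ($s=3$) | $d^2/N$ | $d^2/(NS)$ | $d/\sqrt N$ |
| also the third derivative ($s=4$) | $d^3/N^2$ | $d^3/(N^2S)$ | $d^{3/2}/N$ |

These are worst-case query bounds at bounded condition number. We have not optimized the logarithms or the arithmetic cost, and we do not know whether Theorem 3-i) holds without the shared tape.

## A Proofs of Section 3.1

### A.1 A family of models

In this appendix $x=\sqrt{2N}\,\theta$, which multiplies the errors of Section 2 by $\sqrt2$. The output in these coordinates is $X$.

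**Lemma 5.** *Let $\varphi_1,\dots,\varphi_N$ be $C^s$ functions whose derivatives of order at most $s-1$ vanish at $0$. Assume $\|\nabla^j\varphi_i\|\le2^{-s/2}\lambda d^{1-j/2}$ for $2\le j\le s$. Then $U_0=0$ and $U_i(\theta)=|\theta|^2+\varphi_i(x)/N$ define a model. Its mode, and the derivatives given to the sampler, do not depend on $(\varphi_i)$. Its potential $|x|^2/2+N^{-1}\sum_i\varphi_i(x)$ is $\frac12$-strongly convex in $x$.*

*Proof.* The $j$-th derivative in $\theta$ of $\varphi_i(x)/N$ has norm at most $2^{(j-s)/2}\lambda(N/d)^{j/2-1}\le1$. In particular $I\preceq\nabla^2U_i\preceq3I$ for $i\ge1$. The claims follow. ∎

### A.2 Proof of Theorem 1

Put $r=15(S+3)$. If $r>d$, the claim is trivial for large $C$. Otherwise let $q=\lfloor d/r\rfloor$, so that $rq\ge d/2$. Let $x_{(1)},\dots,x_{(r)}$ be disjoint blocks of $q$ coordinates.

*The models.* Let $\chi(x)$ be a fixed smooth function of $|x|^2/d$, equal to $0$ for $|x|\le\sqrt d/4$ and to $1$ for $|x|\ge\sqrt d/2$. For $s=2$, take $\chi\equiv1$ instead. For $t\in\mathbb R^r$ set

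$$h_t(x)=\tfrac12\chi(x)\sum_lt_l|x_{(l)}|^2 .$$

By the Leibniz rule, $\|\nabla^jh_t\|\le K|t|_\infty d^{1-j/2}$ for $2\le j\le s$, with a constant $K\ge1$. Put

$$\beta=2^{-s/2}\lambda/K,\qquad T'=\lceil8T\rceil,\qquad\alpha=1/(10\sqrt{T'}).$$

Draw $b$ uniformly in $\{\pm1\}^r$. Given $b$, draw independent signs $e_{il}$ with mean $\alpha b_l$, for $i\le N$ and $l\le r$. Apply Lemma 5 with $\varphi_i=\beta h_{e_i}$. The potential is $|x|^2/2+h_t$, where $t=\beta N^{-1}\sum_ie_i$ and $|t|_\infty\le1/2$.

*An accurate sample has the right block norms.* Let $\mathcal N_t$ be the Gaussian law obtained by replacing $\chi$ with $1$. Its variances lie in $[2/3,2]$. By (1) and Chebyshev's inequality,

$$W_2^2(\mathcal N_t,\pi)\le Cd\,\mathcal N_t(|x|\le\sqrt d/2)\le C.$$

The function

$$\Psi(x)=\Big\{\sum_l\big(|x_{(l)}|-\sqrt{q/(1+t_l)}\big)^2\Big\}^{1/2}$$

is 1-Lipschitz, and $\int\Psi^2d\mathcal N_t\le4r$. A scheme with worst-case error $\mathcal E$ therefore satisfies

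$$\mathbb E\Psi(X)\le\sqrt2\,\mathcal E+C\sqrt r. \tag{2}$$

*The signs cannot be recovered.* Guess $\hat b_l=1$ if $|X_{(l)}|^2<q$, and $\hat b_l=-1$ otherwise.

Fix the tape, the private randomness and a string $z\in\{0,1\}^S$. Run the sampler with $z$ in place of the summary. If it does not halt within $T'$ distinct observations, guess arbitrarily. Reveal further rows $e_i$ if necessary, so that exactly $T'\le N$ are seen.

Given $b$, the revealed rows are i.i.d., however their indices were chosen. Hence the pairs formed by $b_l$ and the $l$-th revealed column are independent over $l$. Let $p_l$ be the larger of the two posterior probabilities of $b_l$. By Pinsker's inequality, the two possible laws of a column are within total variation $(2T'\alpha^2)^{1/2}<0.2$. Thus $\mathbb Ep_l\le0.6$.

If $m$ is the number of correct guesses, it follows that $\mathbb E2^m\le\mathbb E\prod_l(1+p_l)\le1.6^r$. Therefore

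$$\mathbb P(m\ge3r/4)\le(1.6\cdot2^{-3/4})^r\le2^{-r/15}=2^{-S}/8 .$$

By a union bound over $z$, the probability is at most $1/8$ when the true summary is used. The true run exceeds $T'$ queries with probability at most $1/8$.

*Conclusion.* By Chebyshev's inequality, $\mathbb P(b_lt_l<\alpha\beta/2)\le4/(N\alpha^2)\le1/64$ when $T\le cN$. So this event occurs in more than $r/8$ blocks with probability at most $1/8$.

With probability at least $1/2$, there are thus $r/8$ or more blocks with both $\hat b_l\ne b_l$ and $b_lt_l\ge\alpha\beta/2$. Since $|(1+u)^{-1/2}-1|\ge|u|/3$ for $|u|\le1/2$, each contributes at least $q(\alpha\beta/6)^2$ to $\Psi(X)^2$. Hence

$$\mathbb E\Psi(X)\ge\alpha\beta\sqrt d/48\ge cD/\sqrt T.$$

Together with (2), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Fix an integer $k\ge\max(s,a+2)$. Constants $c,C,K$ may now depend on $k$. For a small $\beta_0\in(0,1)$, chosen at the end, put

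$$n=\lceil8T\rceil,\qquad\beta=\beta_0\lambda,\qquad\omega=\beta\sqrt{d/n}.$$

Taking $c_a$ small in terms of $\beta_0$, we may assume that $d$ is large, $n\le N$ and $n\le\beta_0\beta\sqrt d$. Then

$$\omega\ge1,\qquad n\sqrt d\le\beta_0\beta d,\qquad n\omega^2=\beta^2d\le\beta_0\beta d. \tag{3}$$

*The models.* Let $\chi(x)\in[0,1]$ be a fixed smooth function of $|x|^2/d$, equal to $1$ for $|x|\le2\sqrt d$ and to $0$ for $|x|\ge3\sqrt d$. Let $I$ range over the $M=\binom dk$ sets of $k$ coordinates, and let $x_I=\prod_{j\in I}x_j$. With independent uniform signs $g_{iI}$, define

$$\phi_I=\sqrt{d/M}\,\chi\,x_I,\qquad h_i=\sum_Ig_{iI}\phi_I,\qquad h_w=\sum_{i=1}^nw_ih_i\quad(w\in\mathbb R^n).$$

Let $\mathcal N$ be the standard Gaussian law. Reflecting one coordinate shows that the $\phi_I$ are orthogonal in $L^2(\mathcal N)$, and so are their gradients. Moreover $\|\phi_I\|_{L^2}^2\le d/M$ and $\|\nabla\phi_I\|_{L^2}^2=k_d\,d/M$, where $k_d\to k$ as $d\to\infty$. We assume $2k/3\le k_d\le2k$.

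Call $g$ *admissible* if

$$\sup_x\|\nabla^jh_w(x)\|\le K|w|d^{1-j/2}\quad(0\le j\le s,\ w\in\mathbb R^n),\qquad|\langle g_i,g_{i'}\rangle|\le\frac M{4n}\quad(i\ne i'). \tag{4}$$

For a suitable $K$, this has probability at least $0.9$. The second condition follows from Hoeffding's inequality, since $n\le\sqrt d$. For the first, consider the multilinear form

$$(w,y^1,\dots,y^k)\mapsto\sum_i\sum_{j_1<\dots<j_k}w_i\,g_{i\{j_1,\dots,j_k\}}\,y^1_{j_1}\cdots y^k_{j_k}.$$

At unit vectors it is a sum of signs whose squared coefficients total at most $1$. Its norm is at most twice its maximum over a product of $1/(2k+2)$-nets, which has at most $e^{Cd}$ points. So the norm is at most $C\sqrt d$ with probability at least $1-e^{-d}$. The Leibniz rule on $\{|x|\le3\sqrt d\}$, with $\|\nabla^j\chi\|\le Cd^{-j/2}$, gives (4).

Split the observations into $n$ fixed groups of sizes $N_i\ge N/(2n)$. Give each member of group $i$ the function $\varphi=\beta Nh_i/(nN_i)$. For admissible $g$ and small $\beta_0$, Lemma 5 applies. The potential is $|x|^2/2+H$ with $H=(\beta/n)\sum_ih_i$. By (4), $|\nabla H|\le K\omega$, so (1) gives

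$$W_2(\pi,\mathcal N)\le K\omega. \tag{5}$$

*Step 1: the posterior lowers the energies.* Let $g$ be admissible, $w\in[0,1]^n$ and $\sum_iw_i\ge n/2$. We claim that

$$\int h_w\,d\pi\le-\beta d/4+C\beta_0\beta d. \tag{6}$$

Put $F=\langle\nabla H,\nabla h_w\rangle$. Integration by parts gives

$$\int(\Delta h_w-\langle x,\nabla h_w\rangle)\,d\pi=\int F\,d\pi.$$

The function $\Delta h_w-\langle x,\nabla h_w\rangle+kh_w$ vanishes for $|x|\le2\sqrt d$ and is bounded by $Cd\sqrt n$. Under $\pi$, the norm $|x|$ has mean at most $\sqrt{2d}$ and variance at most $2$, so $\pi(|x|>2\sqrt d)\le C/d$. Hence

$$k\int h_w\,d\pi\le-\int F\,d\pi+C\sqrt n .$$

By (4), $F$ is $C\beta\sqrt d$-Lipschitz. By (5), replacing $\pi$ with $\mathcal N$ changes its integral by at most $C\beta^2d$. Finally, orthogonality and (4) give

$$\int F\,d\mathcal N=\frac{\beta k_dd}{nM}\sum_{i,i'}w_i\langle g_i,g_{i'}\rangle\ge\frac38k_d\beta d\ge\frac{k\beta d}4 .$$

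With (3), this proves (6).

*Step 2: an unread energy is not lowered.* Fix the tape, and let $g$ be uniform over all sign arrays. Let $A_i$ be the event that the sampler halts without reading group $i$. For $z\in\{0,1\}^S$, let $\nu_{i,z}$ be the law of the output restricted to $A_i$, when $z$ is used as the summary. This sub-probability measure does not depend on $g_i$.

Call a measure $\xi$ on $\mathbb R^d\times\mathbb R^d$ a *plan* for $(i,z)$ if its first marginal is $\nu_{i,z}$, its second marginal is at most $\mathcal N$, and $\int|x-y|^2d\xi\le(K+1)^2\omega^2$. When a plan exists, choose one as a function of $\nu_{i,z}$ and set

$$\Phi(h)=\int\{h(y)+\langle\nabla h(y),x-y\rangle\}\,\xi(dx,dy).$$

By Cauchy–Schwarz, $|\Phi(h)|\le\|h\|_{L^2(\mathcal N)}+(K+1)\omega\|\nabla h\|_{L^2(\mathcal N)}$. Orthogonality then gives $\sum_I\Phi(\phi_I)^2\le C\omega^2d/M$. Since $\Phi$ does not depend on $g_i$, Hoeffding's inequality yields

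$$\mathbb P(\text{a plan exists and }|\Phi(h_i)|>\omega^2)\le2e^{-c\omega^2M/d}\le2e^{-cd^{a+1}}.$$

Take a union bound over the $n2^S$ pairs $(i,z)$, and bound the Taylor remainder of $h_i$ using (4). Outside a set of arrays of probability $0.1$, every admissible $g$ satisfies

$$\Big|\int h_i\,d\nu_{i,z}\Big|\le C\omega^2\quad\text{for all }(i,z)\text{ that have a plan.} \tag{7}$$

*Step 3: conclusion.* Fix a tape and an admissible $g$ satisfying (7). Suppose that the conditional expected number of queries is at most $4T$. Then $w_i=\mathbb P(A_i\mid\text{tape})$ satisfies $\sum_iw_i\ge n/2$.

Suppose also that the conditional law $\mu$ of $X$ satisfies $W_2(\mu,\pi)\le\beta_0\omega$. For the true summary $z$, every $(i,z)$ then has a plan. Indeed, by (5), it suffices to weight an optimal coupling of $\mu$ and $\mathcal N$ by $d\nu_{i,z}/d\mu\le1$.

Couple $X$ optimally with $Y\sim\pi$. By (4), any sum of distinct $h_i$ is $K\sqrt{nd}$-Lipschitz. By (1), $\mathrm{Var}_\pi h_i\le Cd$. Using (7), and then (6) and (3),

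$$\begin{aligned}-Cn\omega^2\le\mathbb E\sum_i1_{A_i}h_i(X)&\le\mathbb E\sum_i1_{A_i}h_i(Y)+K\sqrt{nd}\,\beta_0\omega\\&\le\int h_w\,d\pi+Cn\sqrt d+K\beta_0\beta d\\&\le-\beta d/4+C\beta_0\beta d.\end{aligned}$$

For small $\beta_0$, this contradicts the last inequality in (3).

Now draw $g$ uniformly among admissible arrays, independently of the tape. Property (7) fails with probability at most $1/9$. The conditional cost exceeds $4T$ with probability at most $1/4$. So $W_2(\mu,\pi)>\beta_0\omega$ with probability at least $1/2$. Since $\omega=\beta_0D/\sqrt n$, the theorem follows. ∎

## B Proofs of Section 3.2

We write $\mathbb E_i$ for the average over $i\in\{0,\dots,N\}$, and $\bar w=\mathbb E_iw_i$. Throughout, $\ell\ge1$ is an integer.

### B.1 A Gaussian vector from a minibatch

**Lemma 6.** *Given $R,\rho>0$, there is a procedure that reads on average at most $C(R+\rho)\ell^2$ of the vectors $w_0,\dots,w_N$, whatever their values. If $\max_i|w_i|\le R$ and $\mathbb E_iw_iw_i^\top\preceq\rho I$, its output is within total variation $C(1+R+\rho)\ell e^{-\ell/2}$ of $\mathcal N(\bar w,I)$.*

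*Proof.* If $R\le1$, let $\hat w=0$. Otherwise let $\hat w$ be the mean of $\lceil R\ell\rceil$ uniformly drawn vectors. For each $i$,

$$|\langle w_i,\hat w-\bar w\rangle|\le3(R+\rho)$$

with probability at least $1-2e^{-\ell}$. This is immediate if $R\le1$. Otherwise it follows from Bernstein's inequality, since the centered summands are bounded by $2R^2$ and have variance at most $R^2\rho$. With $b=6(R+\rho)\ell$ and an independent $Y\sim\mathcal N(\bar w,I)$, we get

$$\mathbb P(|\langle w_i,Y-\hat w\rangle|>b)\le4e^{-\ell}. \tag{8}$$

Fix a $C^2$ function $\tau$ with $\tau(t)=t$ on $[-b,b]$, $|\tau|\le2b$, $0\le\tau'\le1$ and $|\tau''|\le1/b$. Set

$$\tau_i(x)=\tau(\langle w_i,x-\hat w\rangle),\qquad\nu\propto\exp\{-|x|^2/2+\mathbb E_i\tau_i(x)\}.$$

The potential of $\nu$ has Hessian at least $(1-\rho/b)I\succeq I/2$. The scores of $\mathcal N(\bar w,I)$ and $\nu$ differ by $\mathbb E_i[\{1-\tau'(\langle w_i,x-\hat w\rangle)\}w_i]$. By (1) and (8), the mean over $\hat w$ of $\mathrm{KL}(\mathcal N(\bar w,I)|\nu)$ is at most $4R^2e^{-\ell}$.

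We sample $\nu$ by alternating two steps.

1. Given $x$, draw independent Poisson counts $n_i$ with means $(4b+\tau_i(x))/(N+1)$. By thinning, this reads a Poisson$(6b)$ number of uniformly chosen vectors.
2. Given the counts, draw $x$ from the density proportional to $e^{-|x|^2/2}\prod_i(4b+\tau_i(x))^{n_i}$. This involves only vectors already read.

The Poisson probabilities contain the factor $\exp\{-\mathbb E_i\tau_i(x)\}$, which cancels the corresponding factor in $\nu$. So the two steps form a Gibbs kernel $P$ with invariant law $\nu$.

The divergence between Poisson laws with means $u$ and $v$ is at most $(u-v)^2/v$. The divergence between the laws of the counts at $x$ and at $y$ is therefore at most

$$\frac1{2b}\mathbb E_i(\tau_i(x)-\tau_i(y))^2\le\min\{8b,\ |x-y|^2/12\}.$$

By data processing, joint convexity and (1), every $\mu$ satisfies

$$\mathrm{KL}(\mu P|\nu)\le\min\{8b,\ W_2^2(\mu,\nu)/12\}\le\min\{8b,\ \mathrm{KL}(\mu|\nu)/3\}.$$

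After $\ell+1$ sweeps from $0$, the divergence is at most $8be^{-\ell}$. Pinsker's inequality concludes the proof. ∎

### B.2 A control variate from a few scalars

Let $u_i,v_i\in\mathbb R^d$ have norm at most $R$. Let $0<\rho\le R^2$ and $r=\lceil24R^2\ell/\rho\rceil$. Given *landmark* indices $j_1,\dots,j_r$, let $\mathsf U$ and $\mathsf V$ be the matrices with columns $u_{j_a}/\sqrt r$ and $v_{j_a}/\sqrt r$. Put

$$\mathsf M=(\mathsf V^\top\mathsf V+2\rho I)^{-1},\qquad A=\mathsf U\mathsf M\mathsf V^\top,\qquad w_i=u_i-Av_i .$$

Then

$$\bar u=\bar w+\mathsf U\mathsf M\mathsf c,\qquad\text{where }\mathsf c=\mathsf V^\top\bar v\in\mathbb R^r. \tag{9}$$

The $r$ scalars in $\mathsf c$ do not depend on $(u_i)$. With $z_i=(u_i,v_i)\in\mathbb R^{2d}$, consider the conditions

- (a) $|\langle u_{j_a},u_{j_{a'}}\rangle-\langle v_{j_a},v_{j_{a'}}\rangle|\le\rho$ for all $a\ne a'$;
- (b) $\mathbb E_iz_iz_i^\top\preceq\frac2r\sum_az_{j_a}z_{j_a}^\top+2\rho I$.

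**Lemma 7.** *Under (a) and (b), we have $|w_i|\le2R$, $\mathbb E_iw_iw_i^\top\preceq8\rho I$ and $\|\mathsf U\mathsf M\|^2\le1/(2\rho)$. For independent uniform landmarks, (b) fails with probability at most $2de^{-\ell}$.*

*Proof.* The off-diagonal entries of $\mathsf U^\top\mathsf U-\mathsf V^\top\mathsf V$ are at most $\rho/r$ in absolute value, and the diagonal entries at most $R^2/r\le\rho$. So $\mathsf U^\top\mathsf U\preceq\mathsf M^{-1}$, and

$$\mathsf M\mathsf U^\top\mathsf U\mathsf M\preceq\mathsf M\preceq I/(2\rho),\qquad A^\top A\preceq\mathsf V\mathsf M\mathsf V^\top\preceq I.$$

This gives the first and third claims. Next, $\mathsf U-A\mathsf V=2\rho\,\mathsf U\mathsf M$ has squared norm at most $2\rho$. Multiplying (b) by $[I,-A]$ on the left and by its transpose on the right gives $\mathbb E_iw_iw_i^\top\preceq4\rho I+4\rho I$.

For the last claim we use the matrix Chernoff bound [19]. The average of $r$ i.i.d. positive semidefinite $m\times m$ matrices, with mean $I$ and norm at most $B$, has an eigenvalue below $1/2$ with probability at most $me^{-r/(8B)}$. Apply it to

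$$(\Sigma+\rho I)^{-1/2}(z_{j_a}z_{j_a}^\top+\rho I)(\Sigma+\rho I)^{-1/2},\qquad\Sigma=\mathbb E_iz_iz_i^\top,$$

with $m=2d$ and $B=3R^2/\rho$. ∎

### B.3 Proof of Theorem 3-i)

**Parameters.** Put $x=\sqrt N(\theta-\theta^\star)$, $f_i(x)=(N+1)U_i(\theta)$ and $V=\mathbb E_if_i$. Then $\pi\propto e^{-V}$, $I\preceq\nabla^2V\preceq2\tilde LI$ and $\|\nabla^jf_i\|\le2\tilde LN^{1-j/2}$.

Let $\ell=\lceil C_0\log(2d/\varepsilon)\rceil$. Let $n=2^J$ be the least power of two above $100\tilde L^2\ell d/\varepsilon^2$, and let $\gamma=\ell/n$. The constant $C_0$ is chosen last, and is large enough that $J\le\ell$. Call a quantity *negligible* if it is at most $C(d\ell/\varepsilon)^Ce^{-\ell/2}$, with $C$ independent of $C_0$.

Let $\Pi$ be the projection on the ball of radius $\varrho=4\sqrt{d\ell}$. Set $p=s-2$ if $\varrho^2\le N$, and $p=0$ otherwise. Let $P_i$ be the Taylor polynomial of $\nabla f_i$ at $0$ of degree $p$, and put

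$$G=\mathbb E_iP_i,\qquad G_i=(\nabla f_i-P_i)\circ\Pi .$$

The sampler knows $G$ and evaluates $G_i$ with two queries. On the ball, $\nabla V=G+\mathbb E_iG_i$. Also $G_i(0)=0$, and Taylor's theorem shows that $G_i$ is $\Lambda$-Lipschitz, where

$$\Lambda=2\tilde L(\varrho^2/N)^{p/2}\le2\tilde L,\qquad\Lambda\sqrt d\le CD\ell^{s/2-1}. \tag{10}$$

**The reference chain.** Consider LMC with standard Gaussian noise $Z=(Z_t)$:

$$X^\circ_0=0,\qquad X^\circ_{t+1}=X^\circ_t-\gamma\nabla V(X^\circ_t)+\sqrt{2\gamma}Z_t.$$

Since $\gamma\le2/(1+2\tilde L)$, Theorem 1 of [20] gives

$$W_2(\mathrm{Law}(X_n^\circ),\pi)\le(1-\gamma)^n\sqrt d+3.3\,\tilde L\sqrt{\gamma d}\le e^{-\ell}\sqrt d+\varepsilon/3. \tag{11}$$

The map $x\mapsto x-\gamma\nabla V(x)$ is a $(1-\gamma)$-contraction fixing $0$. Hence $\mathbb E|X_t^\circ|^2\le2d$, and $X_t^\circ$ is a $\sqrt2$-Lipschitz function of $Z$. Gaussian concentration gives

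$$\mathbb P(|X_t^\circ|>\varrho)\le e^{-\ell},\qquad\mathbb E|X_n^\circ-\Pi X_n^\circ|^2\le Ce^{-\ell}. \tag{12}$$

**A dyadic form of LMC.** For each *node* $k\in\{1,\dots,n-1\}$, let $m_k$ be the largest power of two dividing $k$. Set

$$B_k=\{k,\dots,k+m_k-1\},\qquad k^-=k-m_k,\qquad\Delta_k=\gamma m_k,\qquad\sigma_k^2=\frac2{\ell\Delta_k}.$$

Blocks $B_k$ of equal length are disjoint, and there are $J\le\ell$ lengths. Therefore

$$\sum_k\Delta_k\le\ell^2,\qquad Q:=\sum_k\frac{1_{B_k}1_{B_k}^\top}{\ell m_k}\preceq I_n .$$

For a path $X$ with $X_0=0$, put

$$u_i^k(X)=\{G_i(X_k)-G_i(X_{k^-})\}/\sigma_k.$$

The nodes whose block contains $t$ are the nonzero terms of $t,t^-,(t^-)^-,\dots$. So $\mathbb E_iG_i(X_t)=\sum_{k:t\in B_k}\sigma_k\bar u^k(X)$.

Draw $(\zeta_t)_{t<n}\sim\mathcal N(0,(I_n-Q)\otimes I_d)$ in advance, and run

$$X_{t+1}=X_t-\gamma\Big\{G(X_t)+\sum_{k:t\in B_k}\sigma_kY_k\Big\}+\sqrt{2\gamma}\,\zeta_t, \tag{13}$$

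where $Y_k$ is generated once $X_k$ is known. Call the path *ideal* if $Y_k=\bar u^k(X)+\xi_k$ with fresh standard Gaussian vectors $\xi_k$. In that case the vectors

$$Z_t=\zeta_t-\sum_{k:t\in B_k}(\ell m_k)^{-1/2}\xi_k$$

are i.i.d. standard Gaussian. The ideal path equals the chain $X^\circ$ driven by $Z$ until it leaves the ball.

**Two independent paths have close Gram matrices.** Put $a_k=(8\tilde L+4)\ell\sqrt{d\Delta_k}$. Call a path *regular* if it stays in the ball and $|X_k-X_{k^-}|\le a_k$ at every node.

Inside the ball, the drift contributes at most $2\tilde L\varrho\Delta_k\le8\tilde L\ell\sqrt{d\Delta_k}$ to this increment. The noise contributes a $\mathcal N(0,2\Delta_kI)$ vector. By (12) and Gaussian concentration, an ideal path is regular outside an event of negligible probability.

On a regular path, $|u_i^k|\le R_k:=\Lambda a_k/\sigma_k$. We have $R_k\le C\Lambda\ell^{3/2}\sqrt d\,\Delta_k$, so (10) gives

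$$\mathsf R:=\sum_kR_k\le CD\ell^{(s+5)/2}. \tag{14}$$

Fix $i,j,k$, and regard $\langle u_i^k,u_j^k\rangle$ as a function of $(X_k,X_{k^-})$. On the set $\{|X_k-X_{k^-}|\le a_k\}$, its Lipschitz constant is at most $2\sqrt2R_k\Lambda/\sigma_k\le CR_k\ell$. Extend it to $\mathbb R^{2d}$ with the same constant, and apply Gaussian concentration to two independent copies of $X^\circ$. For independent ideal paths $X,X'$ and a constant $C_1\ge1$, we obtain

$$\mathbb P\Big(X,X'\text{ regular},\ \big|\langle u_i^k(X),u_j^k(X)\rangle-\langle u_i^k(X'),u_j^k(X')\rangle\big|>C_1\ell^{3/2}R_k\Big)\le2e^{-\ell}. \tag{15}$$

**The scheme.** With a constant $C_2$ fixed below, let

$$\Gamma=C_1\ell^{3/2}+C_2\ell^2\mathsf R/(S+1).$$

Call node $k$ *heavy* if $R_k>\Gamma$. For a heavy node, use Section B.2 with $R=R_k$ and $\rho=\rho_k:=\Gamma R_k$. Its $r_k\le25R_k\ell/\Gamma$ landmarks are independent uniform indices read from the tape. Let $\mathbf j$ denote all the landmarks.

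A *run with reference path $X'$* is the recursion (13), with $Y_k$ generated as follows.

- If $k$ is not heavy, apply Lemma 6 to the vectors $u_i^k(X)$, with parameters $(R_k,R_k^2)$.
- If $k$ is heavy, take $u_i=u_i^k(X)$ and $v_i=u_i^k(X')$. Apply Lemma 6 to $w_i=u_i-Av_i$, with parameters $(2R_k,8\rho_k)$, and add $\mathsf U\mathsf M\tilde{\mathsf c}_k$. Here $\tilde{\mathsf c}_k$ is $\mathsf V^\top\bar v$, with each entry clipped to $[-R_k^2,R_k^2]$ and rounded to a multiple of $e^{-\ell}$.

The preprocessor performs a *pilot* run $X'$ that is its own reference, taking its randomness from a separate part of the tape. This is well defined, because node $k$ uses the reference only up to time $k$. It computes the vectors $\tilde{\mathsf c}_k$ from the full data, and these form the summary.

The sampler first replays the pilot exactly, from the tape, the summary and queries. It then performs a run $X$ with reference $X'$, using private randomness, the same landmarks and the same $\tilde{\mathsf c}_k$. It returns $\Pi X_n$.

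**Size and cost.** Each stored entry takes at most $C\ell$ bits. The summary thus has at most $C_2\ell^2\mathsf R/\Gamma$ bits for a suitable $C_2$. This is less than $S+1$, so $S$ bits suffice.

At any node, each of the two runs makes on average at most $C\Gamma R_k\ell^2$ queries, landmarks included. By (14), the total is at most

$$C\Gamma\mathsf R\ell^2\le C\Big(D+\frac{D^2}{S+1}\Big)\ell^{s+9}.$$

**Accuracy.** Call $(X,X',\mathbf j)$ *good at node $k$* if all $u_i^k(X)$ and $u_i^k(X')$ have norm at most $R_k$ and, when $k$ is heavy, (a) and (b) hold. This depends on the paths only up to time $k$.

At a good node, (9) and Lemmas 6 and 7 show that the conditional law of $Y_k$ is within a negligible total variation $\delta$ of $\mathcal N(\bar u^k(X),I)$. Indeed, clipping is inactive, and rounding moves the mean by at most $\sqrt{r_k}\,e^{-\ell}$ because $\rho_k\ge1$.

Couple a run with an ideal path node by node, with the same $\zeta$. Their laws then differ in total variation by at most $n\delta$ plus the probability that the *ideal* path meets a node that is not good.

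Suppose that $X$ and $X'$ are independent ideal paths, independent of $\mathbf j$. By (15), Lemma 7 and a union bound over nodes and pairs of landmarks, both $(X,X',\mathbf j)$ and $(X',X',\mathbf j)$ are good at all nodes outside an event of negligible probability.

We now apply the coupling twice. First condition on $\mathbf j$ and apply it to the pilot. The joint law of the pilot and $\mathbf j$ is then negligibly close to that of an ideal path and independent landmarks.

Next condition on the whole tape and apply it to the second run. Its conditional law is within $n\delta+\psi(X',\mathbf j)$ of the ideal law. Here $\psi(X',\mathbf j)\in[0,1]$ is the probability that an independent ideal path fails to be good at some node, given that reference and those landmarks. The mean of $\psi$ is negligible for an ideal reference. By the first application, it is also negligible for the pilot.

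It follows that

$$\mathbb E\,\big\|\mathrm{Law}(X\mid\text{tape})-\mathrm{Law}(X^\circ)\big\|_{\rm TV}\quad\text{is negligible.}$$

Two laws on the ball satisfy $W_2\le2\varrho\sqrt{\mathrm{TV}}$. Combining this with (11) and (12), and taking $C_0$ large, gives an error of at most $\varepsilon$. ∎

### B.4 Proof of Theorem 3-ii)

Keep the parameters above and put $q=T/(2n)$. Let $\mathcal S_t$ be a fresh minibatch made of a Poisson$(q)$ number of uniform indices. Starting from $0$, run

$$X_{t+1}=\Pi\Big(X_t-\gamma\Big\{G(X_t)+q^{-1}\sum_{i\in\mathcal S_t}G_i(X_t)\Big\}+\sqrt{2\gamma}Z_t\Big).$$

This makes at most $T$ queries on average. The drift estimate is unbiased, with variance at most $\Lambda^2\varrho^2/q$.

Let $\tilde X$ be the same projected chain with exact drift and the same $Z$. The synchronous coupling used in [1] gives

$$\mathbb E|X_{t+1}-\tilde X_{t+1}|^2\le(1-\gamma)\mathbb E|X_t-\tilde X_t|^2+\gamma^2\Lambda^2\varrho^2/q.$$

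Hence $\mathbb E|X_n-\tilde X_n|^2\le2\ell\Lambda^2\varrho^2/T\le CD^2\ell^s/T$. Finally, $\tilde X_n=\Pi X_n^\circ$ outside an event of probability $ne^{-\ell}$, so (11) and (12) conclude the proof. ∎
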